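# Optimal Linear Decision Tree Policies for Integer Linear Programs Can Require Irrational Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear decision tree policy solves an integer linear program with a fixed feasible set by applying linear tests to the cost vector. Since the data are integral, one may expect some minimum-depth policy to have integral tests. We show that this fails. For every real algebraic number $\alpha$, there is a feasible set whose minimum depth is attained over a subfield of $\mathbb R$ exactly when that field contains $\alpha$. This holds for binary sets with nonnegative costs and for integer sets with unrestricted costs. Rational tests can lose a constant factor in depth, and they can need exponentially many bits when they lose nothing. We also prove that it is $\exists\mathbb R$-complete to decide whether an explicitly listed set $\mathcal X$ has a policy of depth $\lceil\log_2|\mathcal X|\rceil$ for nonnegative costs.

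## 1. Introduction

Consider the integer linear program (ILP)

$$\max_{\mathbf x\in\mathcal X}\ \mathbf c^{\mathrm T}\mathbf x, \tag{P}$$

in which the finite set $\mathcal X\subseteq\mathbb Z^n$ is fixed and the cost vector ranges over a domain $\mathcal C\subseteq\mathbb R^n$. Guyard, Oliveira, Schiffer, Uchoa and Vidal [8] propose to preprocess $\mathcal X$ into a *linear decision tree* (LDT) *policy*. Each internal node branches on the sign of some $\mathbf a^{\mathrm T}\mathbf c+b$, and each leaf stores a solution that is optimal for all costs reaching it. The depth measures the work per query, so their synthesis algorithm seeks to minimize it.

### Coefficients of Optimal Policies

The model of [8] allows real coefficients, but both of its treatments of synthesis restrict them. The algorithm branches only on *dividers*, which are differences of adjacent vertices of $\operatorname{conv}(\mathcal X)$. The $\Sigma_2^p$-completeness theorem, which concerns the number of leaves, requires rational coefficients of polynomial length. Rationality looks harmless, because every boundary between optimality regions has an integer normal vector. This suggests the following question.

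> Does every feasible set $\mathcal X\subseteq\mathbb Z^n$ have a minimum-depth policy with rational tests? If not, which numbers are needed, and how hard is it to find an optimal policy?

If $\mathcal C$ is a finite set of rational vectors, each test can be replaced by a rational one with the same signs on $\mathcal C$. We study the continuous domains $\mathbb R^n_+$ and $\mathbb R^n$. Up to a sign, the first is the domain of all the experiments in [8]. On these domains, a test may pass through an optimality region, and the next test has to handle only the part that remains. The two tests are then coupled nonlinearly.

### Contributions

We show that this coupling can express arbitrary bounded systems of polynomial equations.

- Every real algebraic number is needed by the minimum-depth policies of some ILP. This holds for binary sets on $\mathbb R^n_+$ and for integer sets on $\mathbb R^n$. Algebraic numbers always suffice.
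- There are binary ILPs of arbitrarily large dimension on which every rational policy, and hence every divider policy, is deeper than the optimum by a fixed factor greater than one.
- There are ILPs that have rational minimum-depth policies, but only with coefficients of $2^{\Omega(n)}$ bits.
- Deciding whether an explicitly listed set has a policy of depth $\lceil\log_2|\mathcal X|\rceil$ on $\mathbb R^n_+$ is complete for the existential theory of the reals. On our instances, this number is the lower bound that [8] uses for pruning, evaluated at the root.

Section 2 states the main theorem and derives these results from it. Section 3 proves the theorem. Section 4 discusses related work, and Section 5 lists what remains open.

## 2. Existence of Rational Optimal Policies

Throughout, $\mathcal C$ is $\mathbb R^n_+$ or $\mathbb R^n$, and policies may branch two or three ways. For a subfield $\mathbb F\subseteq\mathbb R$, let $\Delta_{\mathbb F}(\mathcal X)$ be the minimum depth of a policy with coefficients in $\mathbb F$.

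### 2.1. Node Regions and Normal Form

In a binary tree with homogeneous tests, the *region* $\mathcal R(N)$ of a node consists of the interior points of the domain that strictly satisfy all inequalities on the path to $N$. We call the tree a *normal policy* if all regions are nonempty and each leaf stores a solution that is optimal throughout its region.

**Property 2.1.** *Every policy can be made normal without increasing its depth or introducing new vectors $\mathbf a$. A normal policy is correct on all of $\mathcal C$ under any tie-breaking rule.*

*Proof.* Contract the tests with $\mathbf a=\mathbf 0$. Delete the offsets and the equality branches, and then contract each test that has an empty side. If $\mathbf c$ lies in the region of a remaining leaf, then $t\mathbf c$ reaches that leaf in the original tree for large $t$. Its solution is therefore optimal for $\mathbf c$.

For the second claim, the weak inequalities along a path define the closure of its nonempty region, and optimality is a closed condition. ∎

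Let $f(N)$ count the solutions that are the unique optimum for some $\mathbf c\in\mathcal R(N)$. Each of them labels a leaf below $N$. Hence, in a normal policy of depth at most $D$,

$$f(N)\le 2^{D-\operatorname{depth}(N)}. \tag{2.1}$$

This is the counting bound used for pruning in [8].

### 2.2. Policies as Solutions of Polynomial Systems

**Definition 2.2.** A *bounded system* $S$ has real variables $\xi_1,\xi_2,\dots$, each confined to a closed interval with integer endpoints in $[1,8]$, possibly a single point. Its constraints have the forms

$$\xi_a=\xi_b+2\xi_c\qquad\text{and}\qquad \xi_a\xi_b\ge\xi_c\xi_d .$$

Its size $|S|$ is the total number of variables and constraints.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. We use one external hardness result [2]: it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.

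**Property 2.3.**

1. *Solvability of bounded systems is $\exists\mathbb R$-hard.*
2. *For every real algebraic $\alpha$, there is a bounded system that has a solution over $\mathbb F$ if and only if $\alpha\in\mathbb F$.*
3. *For every $m$, there is a bounded system of size $O(m)$ that has a rational solution and forces $\xi_1=3+3\cdot9^{-2^m}$.*

*Proof.* Bounded systems can express the constants $1,\dots,8$, inequalities between variables, and equations between products. They can also express $\xi_a=\xi_b+\xi_c$ when $\xi_c\ge2$, through an auxiliary variable equal to $\xi_c/2$. Substituting $\xi=4x$ in the result of [2] gives part 1.

For the other parts, represent a number $\delta\in[-1/3,1/3]$ by $\xi=3+3\delta$. The equation $\delta_a+\delta_b=\delta_c$ becomes $\xi_a+\xi_b=\xi_c+3$, and both sides lie in $[4,8]$. Starting from the constants $0$ and $1/3$, such equations pin down any rational number in the range. The equation $\xi_a\xi_b=3\xi_c$ says that $\delta_c=\delta_a+\delta_b+\delta_a\delta_b$. Together with two sums, it yields the product of any two numbers in $[-1/9,1/9]$.

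For part 2, choose a nonzero rational $\rho$ with $|\rho\alpha|<1/9$. Take a nonzero rational polynomial with root $\rho\alpha$, scaled so that the absolute values of its coefficients sum to at most $1/9$. Confine $\delta$ to a rational subinterval of $[-1/9,1/9]$ that isolates this root. Evaluate the polynomial by Horner's rule and set the result to zero. All Horner values lie in $[-1/9,1/9]$, so they can be represented. The system forces $\delta=\rho\alpha$ and has a solution over $\mathbb Q(\alpha)$.

For part 3, start from $1/9$ and square $m$ times. ∎

Our main result turns bounded systems into ILPs.

**Theorem 2.4.** *Every bounded system $S$ determines*

- *a set $\mathcal X_1\subseteq\mathbb Z^n$ with domain $\mathbb R^n_+$ and target $D_1=\lceil\log_2|\mathcal X_1|\rceil$,*
- *a set $\mathcal X_2\subseteq\mathbb Z^n$ with domain $\mathbb R^n$ and target $D_2=\lceil\log_2|\mathcal X_2|\rceil$,*
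- *a set $\mathcal X_3\subseteq\{0,1\}^{n'}$ with domain $\mathbb R^{n'}_+$ and an integer target $D_3$,*

*such that, for every subfield $\mathbb F\subseteq\mathbb R$ and each $i\in\{1,2,3\}$,*

$$S\text{ has a solution over }\mathbb F\iff\Delta_{\mathbb F}(\mathcal X_i)\le D_i .$$

*The sets $\mathcal X_1$ and $\mathcal X_3$ can be listed in polynomial time. Moreover, $n=O(|S|)$ and the entries of $\mathcal X_1$ are polynomially bounded in $|S|$.*

*For $i\in\{1,2\}$, no policy has depth below $D_i$. Every policy of depth $D_i$ contains a test with two coefficients whose ratio has absolute value $11+\xi_1$ for some solution $\xi$ of $S$.*

### 2.3. Policies with Irrational Tests

Property 2.3(2) and Theorem 2.4 answer the first part of our question. For the binary set, note that Proposition 3.8 below also rules out depth less than $D_3$.

> For every real algebraic $\alpha$, there are a binary ILP with nonnegative costs and an integer ILP with unrestricted costs such that $\Delta_{\mathbb F}(\mathcal X)=\Delta_{\mathbb R}(\mathcal X)$ if and only if $\alpha\in\mathbb F$.

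The loss from rational tests is not limited to one level.

**Proposition 2.5.** *There are a constant $\varepsilon_0>0$ and binary sets of arbitrarily large dimension $n$ such that, on $\mathbb R^n_+$, we have $\Delta_{\mathbb R}(\mathcal X)=\Theta(n)$ and $\Delta_{\mathbb Q}(\mathcal X)\ge(1+\varepsilon_0)\Delta_{\mathbb R}(\mathcal X)$.*

*Proof.* Take Cartesian powers of the binary set obtained for $\alpha=\sqrt2$. It suffices to show that $\Delta_{\mathbb F}(\mathcal X\times\mathcal X')=\Delta_{\mathbb F}(\mathcal X)+\Delta_{\mathbb F}(\mathcal X')$. The upper bound follows by solving the factors in turn.

For the lower bound, descend a normal policy while maintaining open cones $\Omega$ and $\Omega'$ in the two factors, initially the open orthants. Consider a test $(\mathbf a,\mathbf a')$ with $\mathbf a\ne\mathbf 0$. On some nonempty side of $\mathbf a$ in $\Omega$, the minimum depth over $\mathbb F$ for the first factor drops by at most one. Follow that side and restrict $\Omega$ to it. If $\mathbf a=\mathbf 0$, do the same with $\mathbf a'$ and $\Omega'$.

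For all $\mathbf c\in\Omega$ and $\mathbf c'\in\Omega'$, the vector $(\mathbf c,\varepsilon\mathbf c')$ reaches the final leaf when $\varepsilon>0$ is small. Its solution is thus optimal throughout both cones, so both minimum depths have dropped to zero. ∎

**Proposition 2.6.** *For every $m$, there is a set $\mathcal X\subseteq\mathbb Z^{O(m)}$, with cardinality and entries polynomial in $m$, that has a rational minimum-depth policy for nonnegative costs. Every such policy has a coefficient of $\Omega(2^m)$ bits.*

*Proof.* Take $\mathcal X_1$ for the system of Property 2.3(3). The ratio of two coefficients has absolute value $14+3\cdot9^{-2^m}$, whose reduced denominator is $3^{2^{m+1}-1}$. ∎

### 2.4. Complexity of Policy Synthesis

**Problem 2.7 (LDT-D).** Given a finite set $\mathcal X\subseteq\mathbb Z^n$ as a list, decide whether it has a policy on $\mathbb R^n_+$ of depth at most $\lceil\log_2|\mathcal X|\rceil$.

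**Proposition 2.8.** *LDT-D is $\exists\mathbb R$-complete. Deciding whether a listed binary set has a policy of prescribed depth on $\mathbb R^n_+$ is $\exists\mathbb R$-hard.*

*Proof.*

- *Membership.* Take the complete binary tree of the required depth, which has fewer than $2|\mathcal X|$ leaves. Attach an unknown vector $\mathbf a_N$ to each internal node. For each leaf, require some $\mathbf x\in\mathcal X$ such that every $\mathbf x'\in\mathcal X$ admits multipliers $\lambda_N\ge0$ with
$$\mathbf x-\mathbf x'\ \ge\ \sum_N\pm\lambda_N\mathbf a_N. \tag{2.2}$$
The sum runs over the path to the leaf, with the signs of its branches. This is an existential formula of polynomial size, and any solution gives a correct policy. Conversely, a normal policy padded with zero tests satisfies it by Farkas' lemma.
- *Hardness.* Apply Theorem 2.4 to Property 2.3(1). ∎

The same formula describes policies of any depth, with equality in (2.2) when $\mathcal C=\mathbb R^n$. A satisfiable formula with integer coefficients has a real algebraic solution. Algebraic tests therefore always attain the minimum depth.

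## 3. Construction of the Feasible Sets

We now prove Theorem 2.4. We rewrite $S$ as a placement problem in the plane, and then as a problem of separating disjoint cones by prescribed depths. The two coordinates of a placement become the coefficients of two tests. Sections 3.1–3.4 establish the cycle

$$\text{placement}\Rightarrow\text{isolation tree}\Rightarrow\text{policy for }\mathcal X_1\Rightarrow\text{policy for }\mathcal X_2\Rightarrow\text{placement}.$$

Section 3.5 shows that isolation trees are equivalent to policies for $\mathcal X_3$. Every step preserves the field $\mathbb F$.

### 3.1. Planar Systems

For $P,Q\in\mathbb R^2$, write $P\succ Q$ if $P$ is strictly larger in both coordinates.

**Definition 3.1.** A *planar system* consists of a set $\Pi$ of *points* and a set $G$ of *obstacles*. Each point $p$ has a box $[\underline u_p,\overline u_p]\times[\underline v_p,\overline v_p]$ with integer corners in $[1,20]^2$. Each obstacle $g$ has nonempty sets $I_g,O_g\subseteq\Pi$ with $|O_g|\le2$.

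A *placement* chooses a position $P_p$ in each box so that, for every $g$,

$$\text{no }P\in\operatorname{conv}\{P_p:p\in O_g\}\text{ satisfies }P\succ Q_g, \tag{3.1}$$

where $Q_g$ is the coordinatewise minimum of $\{P_p:p\in I_g\}$.

**Proposition 3.2.** *From $S$ one can compute a planar system of size $O(|S|)$ that has a placement over $\mathbb F$ exactly when $S$ has a solution over $\mathbb F$. In every placement, a designated point has first coordinate $11+\xi_1$ for some solution $\xi$ of $S$.*

*Proof.* We use horizontal and vertical *registers*, which are variables confined to intervals with integer endpoints in $[-9,9]$. Constants are registers with one-point intervals. For horizontal registers $x_i$ and vertical registers $y_i$, let $[x_1,x_2,x_3;\,y_1,y_2,y_3]$ denote the constraint

$$(x_2-x_1)(y_2-y_1)\ge(x_3-x_2)(y_3-y_2). \tag{3.2}$$

For each variable of $S$, introduce registers $x^+,y^+$ with its interval and $x^-,y^-$ with the negative of that interval. Impose

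$$[-9,x^+,9;\,-9,y^-,9],\quad[-9,x^-,9;\,-9,y^+,9],\quad[x^-,0,x^+;\,-1,0,1],\quad[-1,0,1;\,y^-,0,y^+].$$

These say that $x^++y^-$, $x^-+y^+$, $-x^--x^+$ and $-y^--y^+$ are nonnegative. The four quantities sum to zero, so $x^+=y^+=-x^-=-y^-$. This common value represents the variable.

The constraint $\xi_a\xi_b\ge\xi_c\xi_d$ is now $[x_a^-,0,x_c^+;\,y_b^-,0,y_d^+]$. The equation $\xi_a=\xi_b+2\xi_c$ is the conjunction of

$$[x_b^-,x_c^+,x_a^+;\,-1,0,1]\quad\text{and}\quad[x_a^-,x_c^-,x_b^+;\,-1,0,1].$$

In all these constraints, the intervals guarantee $x_1<x_3$ and $y_1<y_2<y_3$. The vector $(1-\theta)(x_1,y_3)+\theta(x_3,y_1)$ strictly dominates $(x_2,y_2)$ exactly when

$$\frac{x_2-x_1}{x_3-x_1}<\theta<\frac{y_3-y_2}{y_3-y_1}.$$

The right side lies in $(0,1)$. Hence (3.2) holds if and only if no point of this segment strictly dominates $(x_2,y_2)$.

To obtain a planar system, add $11$ to every register. Represent a horizontal register by a point $p_x=(x,20)$ and a vertical one by $p_y=(20,y)$. Add two fixed points $(20,1)$ and $(1,20)$.

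For each segment endpoint $(x,y)$, add a point $p_{xy}$ with box $[1,20]^2$ and the two obstacles

$$(I,O)=(\{p_{xy},(20,1)\},\{p_x\})\quad\text{and}\quad(I,O)=(\{p_{xy},(1,20)\},\{p_y\}).$$

They say exactly that the position of $p_{xy}$ is at least $(x,y)$ in both coordinates. Finally, represent (3.2) by the obstacle with $I=\{p_{x_2},p_{y_2}\}$ and $O=\{p_{x_1y_3},p_{x_3y_1}\}$.

Lowering the endpoints of a segment preserves (3.1), so every placement satisfies (3.2). Conversely, a solution of $S$ gives a placement with each $p_{xy}$ at $(x,y)$. ∎

### 3.2. Caps and Isolation Trees

Add unused points so that $|\Pi|=2^r$ and $1\le|G|\le2^r$, with $2^r=O(|S|)$. Put $R=r+10$. The following table defines an index set $J$. Each index $j$ has a *deadline* $d_j$ and a *weight* $2^{-d_j}$.

| Indices | Deadline | Total weight |
|---|---|---|
| $A_i$, $1\le i\le3$ | $i+2$ | $7/32$ |
| $p\in\Pi$ | $r+5$ | $1/32$ |
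| $B_i$, $1\le i\le R-1$ | $i+1$ | $1/2-2^{-R}$ |
| $C_i$, $1\le i\le R-2$ | $i+2$ | $1/4-2^{-R}$ |
| $g\in G$ | $R+r$ | $\lvert G\rvert\,2^{-R-r}$ |

The nine indices $A_i,B_i,C_i$ with $i\le3$ are the *anchors*. They form three *triples*, of weights $7/32$, $14/32$ and $7/32$.

Each ordered pair of distinct indices has a *reach* $s_{ji}$. It equals $1/20$ except in the following cases.

- **(a)** $s_{A_1A_2}=s_{A_2A_3}=s_{A_3A_1}=2$, and likewise in the other two triples.
- **(b)** $s_{ji}=1$ for anchors in different triples.
- **(c)** $s_{A_1p}=s_{pA_2}=2$ for every point $p$.
- **(d)** $s_{pB_1}=\underline u_p$, $s_{B_1p}=1/\overline u_p$, $s_{pC_1}=\underline v_p$ and $s_{C_1p}=1/\overline v_p$.
- **(e)** $s_{pg}=1$ for $p\in I_g$, and $s_{gp}=1$ for $p\in O_g$.

In all cases $s_{ij}s_{ji}\le1$. For $\gamma\in\mathbb R^J$, define

$$\ell_j(\gamma)=m_j\Big(\gamma_j-\sum_{i\ne j}\gamma_i/s_{ji}\Big),$$

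where the positive integer $m_j\le800$ clears denominators. The *cap* and the *wall* of $j$ are

$$K_j=\{\gamma>0:\ell_j(\gamma)>0\},\qquad H_j=\{\gamma>0:\ell_j(\gamma)=0\}.$$

On $K_j$ we have $\gamma_i<s_{ji}\gamma_j$, so the caps are pairwise disjoint.

The wall $H_j$ consists of the strictly positive combinations of the *generators* $\mathbf e_j+s_{ji}\mathbf e_i$, $i\neq j$. Including $\mathbf e_j$ in these combinations gives $K_j$. Thus a linear form $w$ has the sign of $w_j$ throughout $K_j$ whenever

$$w_j\ne0\quad\text{and}\quad|w_j|\ge s_{ji}|w_i|\ \text{ for all }i\text{ with }w_iw_j<0. \tag{3.3}$$

**Definition 3.3.** An *isolation tree* is a binary tree of nonzero homogeneous tests on the open orthant of $\mathbb R^J$. Each leaf carries an index $j$, has depth at most $d_j$, and has a region that meets no cap other than $K_j$.

**Proposition 3.4.** *A placement over $\mathbb F$ yields an isolation tree over $\mathbb F$.*

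*Proof.* Extend the placement to $J$ by

$$P_{A_i}=(1,1),\qquad P_{B_i}=(-1,0),\qquad P_{C_i}=(1,-1),\qquad P_g=-Q_g,$$

and define linear forms $u,v$ by $P_j=(u_j,v_j)$. All nonzero coefficients have absolute value in $[1,20]$.

The form $u$ satisfies (3.3) at every index outside $G$. The form $v$ satisfies it at all $A_i$, all $C_i$ and all points. Indeed, a reach of $1/20$ never violates (3.3). Rules (a) and (c) join coefficients of equal sign, and in rule (b) all nonzero coefficients have absolute value one. Rule (d) holds because of the boxes, and rule (e) holds by the definition of $Q_g$.

Next, fix an obstacle $g$. By (3.1), the set $P_g+\operatorname{conv}\{P_p:p\in O_g\}$ misses the open positive quadrant. Some nonzero $\lambda\in\mathbb R^2_+$ therefore has a nonpositive inner product with this whole set. The vectors $P_g$ and $P_g+P_i/20$ are coordinatewise nonpositive. Hence $\lambda_1u+\lambda_2v\le0$ on $K_g$, and $K_g$ misses the wedge $\{u>0,\ v>0\}$.

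Test $u$ at the root and $v$ on its positive side. Continue as follows.

- On $\{u<0\}$, test $\ell_{B_1},\dots,\ell_{B_{R-1}}$ in turn. Each positive answer isolates a cap at its deadline. The last node has depth $R$ and meets only obstacle caps.
- On $\{u>0,\ v<0\}$, do the same with the $C_i$. Again only obstacle caps remain at depth $R$.
- On $\{u>0,\ v>0\}$, do the same with the $A_i$. Only point caps remain at depth $5$.

Within the family of points, or of obstacles, all reaches are $1/20$. On $K_j$, the coordinate $\gamma_j$ therefore exceeds the sum of the other coordinates of its family. Comparing the coordinate sums over two halves of the family discards one half, so $r$ further tests suffice. ∎

### 3.3. Integer Feasible Sets

Let $\kappa$ be the least integer with $2^\kappa>8|J|$. Put

$$D=R+r+\kappa,\qquad W_j=2^{D-d_j}-1,\qquad n=|J|+1.$$

Identify $\ell_j$ with its coefficient vector, and define

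$$\mathcal X_1=\{\mathbf 0\}\cup\{\mathbf x_{j,k}:j\in J,\ 1\le k\le W_j\},\qquad \mathbf x_{j,k}=(k\ell_j,\,-k^2).$$

For a positive cost vector $(\gamma,z)$, the solution $\mathbf x_{j,k}$ has value $k\ell_j(\gamma)-k^2z$. It is the unique optimum when $\ell_j(\gamma)=2kz$. The solution $\mathbf 0$ is the unique optimum when $z$ is large. Summing the weights gives

$$|\mathcal X_1|=2^D-2^{D-R+1}+|G|2^\kappa-|J|+1,$$

and hence

$$0\le2^D-|\mathcal X_1|\le2^{D-r-9}. \tag{3.4}$$

In particular, $D_1=D$.

Choose an integer $\mu$ larger than the absolute values of all entries of $\mathcal X_1$. With $\circ$ denoting the coordinatewise product, set

$$\mathcal X_2=\{\sigma\circ(\mathbf x+\mu\mathbf 1):\mathbf x\in\mathcal X_1,\ \sigma\in\{\pm1\}^n\}.$$

If $\mathbf c$ has sign pattern $\sigma$, its optimal solutions are the vectors $\sigma\circ(\mathbf x+\mu\mathbf 1)$ with $\mathbf x$ optimal in $\mathcal X_1$ for $\sigma\circ\mathbf c$. We have $D_2=n+D$. Every element of either set is the unique optimum for some cost vector, so (2.1) rules out depths below $D_1$ and $D_2$.

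**Proposition 3.5.** *An isolation tree yields a policy of depth at most $D$ for $\mathcal X_1$. Such a policy yields one of depth at most $n+D$ for $\mathcal X_2$. Both steps preserve $\mathbb F$.*

*Proof.* Run the isolation tree on $\gamma$. At a leaf with index $j$, only $\mathbf 0,\mathbf x_{j,1},\dots,\mathbf x_{j,W_j}$ can be optimal. Their values are concave in $k$, so binary search finds the best with $D-d_j$ comparisons. Contracting tests with an empty side gives a normal policy.

For $\mathcal X_2$, first test the $n$ coordinate signs and then run this policy on $\sigma\circ\mathbf c$. ∎

### 3.4. Recovering a Placement from a Policy

By (3.4), a policy of the target depth has very few leaves to spare. We show that it must contain two tests that behave like $u$ and $v$ above.

**Proposition 3.6.** *A policy over $\mathbb F$ of depth at most $n+D$ for $\mathcal X_2$ contains two tests whose $\gamma$-parts $u,v$ give a placement*

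$$P_p=\big(|u_p/u_{A_1}|,\ |v_p/v_{A_1}|\big).$$

*Proof.* Assume that the policy is normal. We walk down from its root.

*Sign tests and proper tests.* Call a test a *sign test* in two cases: it is a multiple of $z$, or its $\gamma$-part is a nonzero multiple of a coordinate not used by an earlier sign test on the path. In the second case its $z$-coefficient is arbitrary. By normality, a multiple of $z$ occurs at most once on a path. All other tests are *proper*, and their $\gamma$-parts are nonzero.

Each answer to a sign test prescribes one entry of $\sigma\in\{\pm1\}^n$. After $t$ sign tests, the consistent patterns form a subcube $\Sigma$ of size $2^{n-t}$. For a form $w$ on $\mathbb R^J$, put $w^\sigma_i=\sigma_iw_i$. Let $\Omega^\sigma$ be the set of $\gamma>0$ at which the forms $w^\sigma$ of the proper tests on the path have the prescribed strict signs.

If $\sigma\in\Sigma$ and $\gamma\in\Omega^\sigma$, then $\sigma\circ(\gamma',z)$ lies in the current region for all $\gamma'$ near $\gamma$ and all small $z>0$. Consequently, if $H_j$ meets $\Omega^\sigma$, then $f(N)$ counts all $W_j$ solutions associated with $\sigma$ and $j$.

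Define the *load* of $\Omega^\sigma$ as the total weight of the walls it meets. After $s$ proper tests, (2.1) gives

$$\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\operatorname{load}(\Omega^\sigma)\le2^{-s}+|J|2^{-D}<2^{-s}+\tfrac18\,2^{-R-r}. \tag{3.5}$$

*The walk.* Define the *spare capacity* of a node as $2^{n+D-\operatorname{depth}(N)}-f(N)$. It is nonnegative. The spare capacities of two children sum to that of their parent, minus the number of solutions counted in both children.

At each sign test, move to a child with at most half the spare capacity of its parent. By (3.4), whichever children we take at proper tests, the spare capacity stays at most

$$|\Sigma|\,2^{D-r-9}. \tag{3.6}$$

We analyze the first two proper tests on the walk together. Let $s\in\{0,1\}$ be the number already passed. Call all nine anchors *active* if $s=0$, and only those of the triples $A$ and $C$ if $s=1$. We maintain the following invariant, which is trivial for $s=0$:

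> For every $\sigma\in\Sigma$, the walls of all active anchors and all points are contained in $\Omega^\sigma$.

The invariant gives $f(N)>1$, so the walk reaches another proper test. Let $w$ be its $\gamma$-part.

The active anchors have total weight $\frac78 2^{-s}$, and each has weight at most $\frac14 2^{-s}$. By (3.5), no child can have load at least $\frac58 2^{-s}$ for every $\sigma$. In particular,

$$\text{no child meets all but at most one of the active anchors' walls for every }\sigma. \tag{3.7}$$

*Step 1: no $w^\sigma$ takes both signs on the wall of an active anchor or a point.* Otherwise, it takes opposite strict signs on two generators of that wall $H_j$. This depends on only three entries of $\sigma$, so it happens for at least $|\Sigma|/8$ patterns. At least $|\Sigma|W_j/8$ solutions are then counted in both children. Since $W_j>2^{D-r-6}$, this contradicts (3.6).

It follows that (3.3) holds for $w^\sigma$ at these indices whenever $w^\sigma$ has at least two positive and two negative entries. For instance, suppose that $w^\sigma$ is nonnegative on all generators of $H_j$. A negative entry at some $i\ne j$ forces $w_j^\sigma>0$, and the generator inequalities give the rest of (3.3).

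*Step 2: $w$ is nonzero at every active anchor.* Suppose that no $w^\sigma$ has entries of both signs. Since the test is proper, its support then contains only coordinates whose signs are already prescribed. One child retains every $\Omega^\sigma$ unchanged, contrary to (3.7).

So some $w^\sigma$ has entries of both signs. If $w_j=0$, this form takes both signs on $H_j$, which Step 1 forbids for active anchors.

*Step 3: the signs at the anchors.* Call $\sigma$ *lopsided* if all active anchors but at most one have the same sign in $w^\sigma$.

If $\sigma$ is not lopsided, then $w^\sigma$ has constant sign on each active triple. Otherwise, some anchor $i$ has the opposite sign to its predecessor $k$ and its successor $k'$ in the cycle of rule (a). Then (3.3) gives

$$|w_k|\ge2|w_i|\ge4|w_{k'}|.$$

Another active anchor has the same sign as $i$, and it belongs to a different triple. Rule (b) then gives $|w_k|=|w_{k'}|$, a contradiction.

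The number of positive active anchors therefore lies in $\{0,1,3,6,8,9\}$ if $s=0$, and in $\{0,1,3,5,6\}$ if $s=1$. Flipping the sign of one active anchor changes this number by one. Since $\Sigma$ is a subcube, there are only two possibilities.

The first is that all patterns are lopsided, with the same majority sign. The wall of each majority anchor then meets the majority side, as its generator toward another majority anchor shows. This contradicts (3.7).

Hence the signs at the active anchors are independent of $\sigma$, constant on triples, and not all equal. If $s=0$, the triple $B$ cannot share a side with another triple, because their joint weight is $21/32>5/8$. By rule (b), all active anchors have coefficients of the same absolute value. After multiplying the test by a nonzero scalar, we have

$$w^\sigma=\begin{cases}+1\text{ on the triples }A,C\text{ and }-1\text{ on the triple }B,&s=0,\\ +1\text{ on the triple }A\text{ and }-1\text{ on the triple }C,&s=1.\end{cases}$$

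*Step 4: the signs at the points.* By (3.3), $w_p\ne0$. If $w_p^\sigma<0$, rule (c) gives $1\ge2|w_p|\ge4$. Thus $w_p^\sigma>0$.

For each point and each positive active anchor, $w^\sigma$ is nonnegative on all generators of its wall and positive on at least one. These walls therefore lie in $\{w^\sigma>0\}$. Moving to the positive child at the first proper test establishes the invariant for $s=1$.

*The placement.* Let $u,v$ be the two normalized forms, and move to the positive child of the second test. Fix $\sigma\in\Sigma$ and put $P_j=(u^\sigma_j,v^\sigma_j)$. By (3.3), rule (d) places each $P_p$ in its box, and rule (e) gives $P_g\ge-Q_g$.

Suppose that (3.1) fails, so that $\sum_{p\in O_g}\theta_pP_p\succ Q_g$ for some convex combination. Then $u^\sigma$ and $v^\sigma$ are both positive at

$$\sum_{p\in O_g}\theta_p(\mathbf e_g+\mathbf e_p).$$

This vector lies in the closure of $H_g$ and has at most three nonzero entries. Hence $H_g$ meets $\Omega^{\sigma'}$ for at least one eighth of the patterns $\sigma'\in\Sigma$.

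For every pattern, the walls of the triple $A$ and of the points already contribute load $1/4$. The average load is therefore at least $\frac14+\frac18 2^{-R-r}$, which contradicts (3.5) with $s=2$. ∎

Propositions 3.2 and 3.4–3.6 prove Theorem 2.4 for $\mathcal X_1$ and $\mathcal X_2$. The statement about coefficient ratios also holds for $\mathcal X_1$, because passing to $\mathcal X_2$ only adds coordinate tests and changes signs of coefficients.

### 3.5. Binary Feasible Sets

For binary sets, we enforce the deadlines through ties between affinely independent solutions. The next property is a local form of the classical dimension argument for linear tests [14].

**Property 3.7.** *Let $N$ be a node of a normal policy on $\mathbb R^n_+$, and let $\mathbf p>0$ lie in the closure of $\mathcal R(N)$. Suppose that:*

- *the solutions optimal at $\mathbf p$ have affine dimension $k$;*
- *none of them is optimal at some $\mathbf q\in\mathcal R(N)$;*
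- *at least $h$ tests above $N$ are nonzero at $\mathbf p$.*

*Then $N$ is not a leaf, and the policy has depth at least $h+k+1$.*

*Proof.* Perturb $\mathbf q$ so that no test vanishes there. For small $\theta>0$, the vectors $\mathbf p+\theta(\mathbf q-\mathbf p)$ lie in the region of a single leaf in the subtree of $N$. Its solution $\mathbf x$ is optimal at $\mathbf p$, and hence not at $\mathbf q$. Some test on its path, at or below $N$, therefore separates these vectors from $\mathbf q$. That test is nonzero at $\mathbf p$.

Let $\mathbf d$ be orthogonal to all tests on the path that vanish at $\mathbf p$. For small $\varepsilon$, both vectors $\mathbf p\pm\varepsilon\mathbf d$ lie in the closure of the leaf's region. Thus $(\mathbf x-\mathbf x')^{\mathrm T}\mathbf d=0$ for every $\mathbf x'$ optimal at $\mathbf p$. The vanishing tests consequently have rank at least $k$, and the path has at least $h+1+k$ tests. ∎

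Write $\ell_j(\gamma)=\sum_im_{ji}\gamma_i$, and let $M=\max|m_{ji}|\le16000$. For each $i\in J$, create two blocks $S_i,E_i$ of $M$ coordinates each.

Let $\mathbf y_j$ equal one on $S_j$ and zero on the other blocks $S_i$. For $\rho\in\mathbb Z/M\mathbb Z$, obtain $\mathbf y_{j,\rho}$ by flipping, in each $S_i$, the $|m_{ji}|$ cyclically consecutive entries that start at position $\rho$. Fill each $E_i$ identically in $\mathbf y_j$ and all $\mathbf y_{j,\rho}$, in such a way that $\mathbf y_{j,\rho}$ has exactly $M$ ones in $S_i\cup E_i$. Then $\mathbf y_j$ has $M+m_{ji}$ ones there.

If $\tau_i(\mathbf c)$ is the average cost on $S_i$, then

$$\mathbf c^{\mathrm T}\mathbf y_j-\frac1M\sum_\rho\mathbf c^{\mathrm T}\mathbf y_{j,\rho}=\ell_j(\tau(\mathbf c)). \tag{3.8}$$

Put $d^*=R+r$. Append one coordinate for each pair $(j,\rho)$, and then $d^*$ more. Define

$$\mathcal Y_0=\{(\mathbf y_{j,\rho},\mathbf e_{j,\rho},\mathbf 1)\}_{j,\rho},\qquad\mathcal Y_j=\{(\mathbf y_j,\mathbf 0,\mathbf 1-\mathbf e_k):1\le k\le d^*+1-d_j\}.$$

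Let $\mathcal X_3=\mathcal Y_0\cup\bigcup_{j\in J}\mathcal Y_j$ and $D_3=d^*+M|J|$. The appended coordinates show that $\mathcal Y_0\cup\mathcal Y_j$ consists of $D_3-d_j+1$ affinely independent vectors.

**Proposition 3.8.** *The set $\mathcal X_3$ has a policy over $\mathbb F$ of depth at most $D_3$ if and only if there is an isolation tree over $\mathbb F$. It has no policy of smaller depth.*

*Proof.* Given an isolation tree, run it on $\tau(\mathbf c)$. At a leaf with index $j$, we have $\ell_i(\tau(\mathbf c))\le0$ for all $i\ne j$. By (3.8) and nonnegativity of the costs, no element of such a $\mathcal Y_i$ beats the best element of $\mathcal Y_0$. We finish by maximizing over $\mathcal Y_0\cup\mathcal Y_j$ with $D_3-d_j$ comparisons.

Conversely, take a normal policy of depth $D'\le D_3$. Let $\iota(\gamma)$ equal $\gamma_i$ on $S_i\cup E_i$ and zero on the appended coordinates. Let $\mathbf b$ equal $1/2$ on the appended coordinates and zero elsewhere. At the cost vector $\iota(\gamma)+\varepsilon\mathbf b$, all elements of $\mathcal Y_0$ have the same value. Each element of $\mathcal Y_j$ exceeds this value by $\ell_j(\gamma)-\varepsilon$.

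Choose $\mathbf b^*>\mathbf b$ so that no test vanishes at $\mathbf b^*$ and every test that is nonzero at $\mathbf b$ keeps its sign. Call a test *visible* if its composition with $\iota$ is nonzero. Replace each visible test by that composition, and resolve every other test by its sign at $\mathbf b^*$. This gives a tree on $\mathbb R^J$ over $\mathbb F$.

Suppose that a node $N$ at depth $h$ of the new tree contains $\gamma'\in K_j$ and $\gamma''\in K_i$ in its region, with $i\ne j$. For small $\varepsilon>0$, choose $\gamma_\varepsilon$ on the segment $[\gamma',\gamma'']$ with $\ell_j(\gamma_\varepsilon)=\varepsilon$. Put

$$\mathbf p=\iota(\gamma_\varepsilon)+\varepsilon\mathbf b,\qquad\mathbf q=\iota(\gamma'')+\varepsilon\mathbf b^*.$$

By compactness of the segment, the $h$ visible tests above $N$ have the required strict signs at both vectors when $\varepsilon$ is small. The other tests have the required signs strictly at $\mathbf q$ and weakly at $\mathbf p$.

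The optimal set at $\mathbf p$ is $\mathcal Y_0\cup\mathcal Y_j$. At $\mathbf q$, all these solutions are beaten by those of $\mathcal Y_i$. Property 3.7 shows that $N$ is not a leaf and that

$$h+1\le d_j-(D_3-D').$$

Truncating the new tree at the first nodes that meet at most one cap therefore gives an isolation tree.

If $D'<D_3$, every cap $K_j$ meets its own leaf of depth at most $d_j-1$. Kraft's inequality would give $\sum_j2^{-d_j}\le1/2$, contrary to the table of weights. ∎

This completes the proof of Theorem 2.4.

## 4. Related Works on Optimal Decision Trees

**Bounds on depth.** Meyer auf der Heide [12] constructed polynomial-depth LDTs for knapsack. Hopkins, Kane, Lovett and Mahajan [9] gave nearly optimal randomized trees for point location. Cohen-Addad et al. [5] showed that $O(n\log^2n\log|\mathcal X|)$ comparisons between feasible solutions suffice for every binary set. Integer tests thus achieve polynomial depth on binary ILPs, and our results concern the exact optimum. Snir [16] showed that general linear tests can outperform the comparisons that define a problem. We separate real tests from all rational ones.

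**Hardness of synthesis.** NP-hardness is known for optimal decision trees with a given list of tests [10], for polyhedral separation of finite point sets [11], and for small linear decision trees on labeled points [7]. It is also known for optimal auto-partitions of planar segments [3]. In these settings, as in the $\Sigma_2^p$-completeness theorem of [8], either the candidate tests or the inputs form a finite set. Proposition 2.8 addresses a different problem from that theorem, and neither result is known to imply the other.

**Algebraic universality.** Encoding polynomial systems in geometric configurations goes back to Mnëv [13]. Irrational numbers are needed for optimal guard placements [1] and for nonnegative matrix factorizations [4]. Universality theorems are known for art galleries [2], nonnegative factorizations [15] and nested polytopes [6]. We follow the general strategy of these works. In particular, the bounded-range starting problem and the device of computing with small shifted numbers come from [2].

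The nested polytope problem is the closest geometric relative, since it also asks for few linear inequalities that separate prescribed sets. A policy has more freedom, because it chooses its own branching structure and may split optimality regions. Sections 3.2–3.5 control that freedom using only the feasible set. We know of no earlier irrationality or $\exists\mathbb R$-hardness result for minimum-depth linear decision trees.

## 5. Conclusion and Perspectives

Minimum-depth policies for ILPs can require any real algebraic number, and their synthesis is $\exists\mathbb R$-hard even when all feasible solutions are listed. No rational family of candidate tests, however large, makes the dynamic program of [8] optimal among all LDT policies on every instance.

Several cases are not covered. The set $\mathcal X_2$ has exponentially many elements, so we do not prove hardness for listed sets with unrestricted costs. The binary construction uses nonnegative costs. We also do not settle whether policies with the fewest leaves can require irrational tests. Finally, the constant in Proposition 2.5 is very small, and it would be useful to know how large $\Delta_{\mathbb Q}(\mathcal X)/\Delta_{\mathbb R}(\mathcal X)$ can be.
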